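# Self-Referential Belief Expansion in Subset Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the subset semantics of Lehmann and Studer, an expansion with $C$ intersects the evidence for the term $\mathsf{up}(C)$ with the truth set of $C$ in the *updated* model. This definition becomes circular once $C$ may mention its own update term, and the updated model can then fail to exist. We ask for which $C$ it always exists.

For subset models with the empty constant specification, we show that this property is decidable in exponential time, and that it holds for all models as soon as it holds for the finite ones. The method also applies to multimodal $\mathsf K$: it is NEXPTIME-complete to decide whether an equation $p\leftrightarrow A$, with $p$ modalized in $A$, has a solution in every Kripke model.

## 1 Introduction

Justification logic records the reasons for beliefs in formulas $t:A$, read as *$t$ justifies $A$*. In a subset model [12], a term denotes a set of worlds, and $t:A$ holds if $A$ is true throughout that set. Following the symbolic approach of Kuznets and Studer [11], Lehmann and Studer [13] added belief expansion to these models. Their updated model $\mathcal M^C$ is given by

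$$E^{\mathcal M^C}(\omega,\mathsf{up}(C))=E^{\mathcal M}(\omega,\mathsf{up}(C))\cap[[C]]_{\mathcal M^C}.\tag{1}$$

In contrast to a public announcement, the announced formula is evaluated *after* the update, so $\mathcal M^C$ occurs on both sides. This does no harm in [13], because $C$ cannot contain $\mathsf{up}(C)$.

Announcements can, however, speak about themselves: *this announcement will give you no reason to believe $P$*. Let $\mathsf u$ be a term meaning *this announcement*. With $\mathsf u$ in place of $\mathsf{up}(C)$, equation (1) already says what the outcome of announcing $\neg\,\mathsf u:P$ should be. In general it may have one solution, several, or none. So we ask:

> Which self-referential announcements can be carried out in every model?

We call them *paradox-free*. The definition quantifies over all models and then over sets of worlds, so it suggests no algorithm. Nor does compactness reduce it to finite models. In the style of Yablo's paradox [20], an announcement can fail in an infinite model and succeed in all its finite submodels.

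We prove the following results, where subset models are taken with the empty constant specification.

1. An announcement that has an outcome in every finite model is paradox-free (Theorem 10).
2. Paradox-freeness is decidable in EXPTIME (Theorem 12).
3. For announcements that contain no update operators, it suffices to consider finite models whose normal worlds form a single cycle, and the problem is in PSPACE (Theorem 13).
4. A multimodal equation $p\leftrightarrow A$, with $p$ modalized in $A$, is solvable in all Kripke models iff it is solvable in all finite ones. Deciding this is NEXPTIME-complete (Theorem 14).

Self-reference has a history in justification logic. One line of work concerns assertions $t:A(t)$ [5, 10], and Ghari [6] adds fixed point operators to the deductive systems. Baltag, Bezhanishvili and Fernández-Duque [1] analyse the self-referential surprise examination by means of fixed points. Rabern, Rabern and Macauley [17] fix a graph and ask whether some sentences are paradoxical on it, whereas we fix the sentence and vary the graph.

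For modal equations, the de Jongh–Sambin theorem gives definable solutions on the frames of provability logic [3]. Equations with unique solutions are understood through Beth definability [4]. The much more general problem of model conservativity is undecidable for the description logic $\mathcal{ALC}$ [14]. We know of no earlier decision procedure for the mere existence of solutions in all models.

Our main tool is a fixed point theorem for infinite networks of nonmonotone maps on a finite semilattice (Theorem 5). Its closest relative is the question of Gupta and Belnap [7] about which many-valued schemes admit a truth predicate; see also [15]. There the connectives are finitary, and compactness applies. Here a world may have infinitely many worlds in its evidence, so the equations contain infinite joins and are discontinuous. Most of the proof deals with this difficulty. It adapts minimal sets from tame congruence theory [8], Rosenberg's analysis of totally reflexive relations [18], absorption [2], and Kirk's argument with minimal invariant sets [9].

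Sections 2 and 3 define announcements and their outcomes. Section 4 proves the fixed point theorem, which Section 5 applies to subset models and Section 6 to Kripke models.

## 2 Syntax

We use the language of [13]. The *atomic terms* are constants, variables, and expressions $\mathsf{up}(A)$ where $A$ is a formula. Terms are built from these by $s\cdot_A t$. Formulas are built from atomic propositions by $\neg A$, $A\to B$, $t:A$ and $[D]A$. The size $|A|$ is the number of nodes in the full syntax tree of $A$.

We reserve one variable $\mathsf u$ for self-reference. An *announcement* is any formula $C$, possibly containing $\mathsf u$. It is *update-free* if it contains no operator $[D]$. The letters $\sigma,\tau$ denote finite sequences of formulas, and $\epsilon$ is the empty sequence. A pair $(\tau,A)$ stands for $A$ evaluated after the updates $\tau$.

**Definition 1 (Closure).** For an announcement $C$, let $\Gamma$ be the least set that contains $(\epsilon,C)$ and is closed under the following decompositions.

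| Pair | Components |
|---|---|
| $(\tau,\neg A)$ | $(\tau,A)$ |
| $(\tau,A\to B)$ | $(\tau,A)$ and $(\tau,B)$ |
| $(\tau,[D]A)$ | $(\tau,D)$ and $(\tau D,A)$ |
| $(\tau,s\cdot_A t:B)$ | $(\tau,s:(A\to B))$ and $(\tau,t:A)$ |
| $(\tau,t:B)$ with $t$ atomic | $(\tau,B)$ |

Let $\Delta$ be the set of members of $\Gamma$ of the last kind. The *rank* of $(\tau,A)$ is $|A|$ plus the sizes of the members of $\tau$.

Components have smaller rank than the pair they come from. If $(\tau,A)\in\Gamma$ and $\sigma D$ is an initial segment of $\tau$, then $(\sigma,D)$ belongs to $\Gamma$ and also has smaller rank. Each occurrence of a subformula contributes at most one pair, and each application operator at most three more. Hence $|\Gamma|=O(|C|)$.

## 3 Semantics

A *subset model* $\mathcal M=(W,W_0,V_1,V_0,E)$ has a set $W$ of worlds and a nonempty subset $W_0$ of *normal* worlds. At a non-normal world, $V_1$ assigns arbitrary truth values to all formulas. At a normal world $\omega$, the atomic propositions are evaluated by $V_0$, the Boolean connectives are classical, and

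- $t:B$ holds iff $E(\omega,t)\subseteq[[B]]_{\mathcal M}$, for atomic $t$;
- $s\cdot_A t:B$ holds iff $s:(A\to B)$ and $t:A$ hold;
- $[D]A$ holds iff $A$ holds at $\omega$ in $\mathcal M^D$.

Here $[[B]]_{\mathcal M}$ is the set of worlds where $B$ is true. Only the evidence sets $E(\omega,t)\subseteq W$ with $\omega$ normal and $t$ atomic affect truth, so we omit the others. We impose no constant specification.

The model $\mathcal M^D$ arises by intersecting each $E(\omega,\mathsf{up}(D))$ with $[[D]]_{\mathcal M}$. This agrees with (1), since the truth of $D$ depends only on the evidence for terms occurring in $D$. We write $\mathcal M^\tau$ for the result of a sequence of updates.

**Definition 2 (Outcome).** An *outcome* of $C$ in $\mathcal M$ is a model $\mathcal N$ that agrees with $\mathcal M$ except that

$$E^{\mathcal N}(\omega,\mathsf u)=E^{\mathcal M}(\omega,\mathsf u)\cap[[C]]_{\mathcal N}\qquad\text{for all }\omega\in W_0.$$

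We call $C$ *paradox-free* if it has an outcome in every subset model.

Every outcome is a successful expansion: $\mathsf u:C$ holds at all its normal worlds.

**Example 3.** Take one normal world $\omega$ with $E(\omega,\mathsf u)=\{\omega\}$. Then $\neg\,\mathsf u:\bot$ has two outcomes and $\mathsf u:\bot$ has none. The latter also has no outcome on the normal worlds $0,1,2,\dots$ with $E(n,\mathsf u)=\{m\mid m>n\}$. This is Yablo's paradox, and every finite submodel does have an outcome.

On the other hand,

$$C=\mathsf u:\bot\ \lor\ \neg\,\mathsf u:\mathsf u:\bot$$

is paradox-free, although $\mathsf u$ occurs in it with both polarities. Given a model, let $Y$ be the set of normal worlds that start an infinite $\mathsf u$-path of normal worlds, with repetitions allowed. Declare $C$ true on $Y$. This is consistent, because the second disjunct then holds on $Y$. At the other normal worlds, the value of $C$ is determined by well-founded recursion.

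We now turn Definition 2 into a system of equations over the finite set $\mathcal P(\Delta)$. An *assessment* is a function $v:\Gamma\to\{0,1\}$. It is *rigid* if $v(\tau,A)$ does not depend on $\tau$. A non-normal world $\upsilon$ has the rigid assessment $v_\upsilon(\tau,A)=V_1(\upsilon,A)$, and every rigid assessment can be realized in this way.

Let $\pi$ be a valuation of the atomic propositions of $C$, and let $b\subseteq\Delta$. The assessment $v_{\pi,b}$ evaluates atomic propositions by $\pi$ and makes a member of $\Delta$ false iff it belongs to $b$. It treats $\neg$, $\to$ and application as in normal worlds, and it gives $(\tau,[D]A)$ the value of $(\tau D,A)$.

For an atomic term $t$, let $r_t(v)$ be the set of pairs $(\tau,t:B)\in\Delta$ such that $v(\tau,B)=0$ and the following *survival conditions* hold:

- if $t=\mathsf u$, then $v(\epsilon,C)=1$;
- if $t=\mathsf{up}(D)$, then $v(\sigma,D)=1$ for every initial segment $\sigma D$ of $\tau$.

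Thus $r_t(v)$ lists the assertions refuted by having a world with assessment $v$ in the original evidence for $t$. Put

$$f_{t,\pi}(b):=r_t(v_{\pi,b}).$$

For a normal world $\omega$, let $\pi(\omega)$ be its valuation. Let $c_\omega$ be the union of the sets $r_t(v_\upsilon)$ over all atomic $t$ and all non-normal $\upsilon\in E(\omega,t)$.

**Lemma 4.** *$C$ has an outcome in $\mathcal M$ iff the following system has a solution in $\mathcal P(\Delta)$:*

$$b_\omega=c_\omega\cup\bigcup_t\ \bigcup_{\upsilon\in E(\omega,t)\cap W_0}f_{t,\pi(\upsilon)}(b_\upsilon)\qquad(\omega\in W_0).\tag{2}$$

*Proof.* Let $\mathcal N$ be an outcome, and let $v_\upsilon(\tau,A)$ be the truth value of $A$ at $\upsilon$ in $\mathcal N^\tau$. For normal $\omega$, let $b_\omega$ consist of the members of $\Delta$ that $v_\omega$ makes false. Then $v_\omega=v_{\pi(\omega),b_\omega}$. A world $\upsilon\in E^{\mathcal M}(\omega,t)$ remains in this evidence set in $\mathcal N^\tau$ exactly when $v_\upsilon$ meets the survival conditions. This gives (2).

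Conversely, take a solution and put $v_\omega:=v_{\pi(\omega),b_\omega}$ for normal $\omega$. Let $X:=\{\upsilon\in W\mid v_\upsilon(\epsilon,C)=1\}$, and obtain $\mathcal N$ by intersecting each $E(\omega,\mathsf u)$ with $X$. By induction on rank, $v_\upsilon(\tau,A)$ is the truth value of $A$ at $\upsilon$ in $\mathcal N^\tau$.

The only case that needs comment is a member of $\Delta$ at a normal world. The survival conditions describe its evidence set in $\mathcal N^\tau$, by the definition of $X$ for $\mathsf u$ and by the induction hypothesis for $\mathsf{up}(D)$. The case then follows from (2) and the induction hypothesis. In particular $X=[[C]]_{\mathcal N}$. ∎

## 4 Fixed Points

In this section, $L$ is a finite join-semilattice with a least element, so every family in $L$ has a join. We fix a monoid $T$ of maps $L\to L$ that contains all *translations* $z\mapsto z\vee c$. Its members need not be monotone.

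A *liar* is a map whose image has exactly two elements and which exchanges these two elements. A *network* consists of a set $I$, subsets $J_i\subseteq I$, and maps $f_i\in T$ for $i\in I$. It defines $F:L^I\to L^I$ by

$$F_i(y):=f_i\Big(\bigvee_{j\in J_i}y_j\Big).$$

Both $I$ and the sets $J_i$ may have any cardinality.

**Theorem 5.** *If $T$ contains no liar, then the map $F$ of every network has a fixed point. In particular, every member of $T$ has a fixed point.*

The proof needs four lemmas. A relation on $L$ is *compatible* if all members of $T$ preserve it, and a *congruence* is a compatible equivalence relation. A compatible quasi-order is also preserved by arbitrary joins: only finitely many distinct pairs occur, and translations allow us to change one at a time.

Write $\eta\prec\theta$ if $\eta\subsetneq\theta$ are congruences with no congruence strictly between them. Call such a pair

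- *ordered* if some compatible quasi-order has symmetric part $\eta$ and generates the equivalence relation $\theta$;
- *shielded* if every $f\in T$ that maps all of $L$ into one $\theta$-class sends $\theta$-related elements to $\eta$-related elements.

**Lemma 6.** *If $T$ contains no liar, then every pair $\eta\prec\theta$ is ordered or shielded.*

*Proof.* Suppose the pair is not ordered. We first observe:

$(\ast)$ If $(c,d)\in\theta\setminus\eta$ and $x\mathrel\theta y$, then there is a chain from $x$ to $y$ in which each step lies in $\eta$ or has the form $(h(c),h(d))$ with $h\in T$.

Indeed, the existence of such a chain defines a compatible quasi-order between $\eta$ and $\theta$. It contains $(c,d)$ and therefore generates $\theta$. Its symmetric part is a congruence, which cannot be $\eta$ and so equals $\theta$.

Call a set *split* if it lies in a $\theta$-class but not in an $\eta$-class. Choose a $\theta$-class $K$ and $p\in T$ such that $N=p(K)$ is split and as small as possible. Then every $f\in T$ for which $f(N)$ is split is injective on $N$.

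There are $a,a'\in N$ such that $a$ and $a\vee a'$ are not $\eta$-related. Composing $p$ with the translation by $a$, we may therefore assume that $a$ is the least element of $N$. Fix $b\in N$ outside the class $a/\eta$, and let $K'$ be the $\theta$-class containing $N$.

Apply $(\ast)$ to $(a,b)$, with a chain in $K$ from a $p$-preimage of $b$ to a $p$-preimage of $a$. The image of this chain under $p$ enters $a/\eta$ at some step, which cannot be an $\eta$-step. We obtain a map $g=ph$ with

$$g(K')\subseteq N,\qquad g(a)\notin a/\eta,\qquad g(b)\in a/\eta.$$

Thus $g(N)$ is split, so $g$ permutes $N$. Let $e$ be a positive power of $g$ that is the identity on $N$.

For $y\in N\setminus\{a\}$, the map $z\mapsto e(z\vee y)$ sends both $a$ and $y$ to $y$. It is not injective on $N$, so it maps $N$ into $y/\eta$. Hence $y\mathrel\eta e(y\vee z)\mathrel\eta z$ for all $y,z\in N\setminus\{a\}$, that is, $N\setminus\{a\}\subseteq b/\eta$. It follows that $g$ maps $N\setminus\{a\}$ into $N\cap a/\eta=\{a\}$. Therefore $N=\{a,b\}$, and $g$ exchanges $a$ and $b$.

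Now suppose that the pair is not shielded either. Take $f\in T$ with $f(L)$ in one $\theta$-class, and $(c,d)\in\theta$ with $(f(c),f(d))\notin\eta$. Apply $(\ast)$ to $(f(c),f(d))$, with a chain from $a$ to $b$. The value of $g$ changes at some step $(h_1f(c),h_1f(d))$. Since $h_1f(L)\subseteq K'$, the map $k=gh_1f$ sends all of $L$ into $\{a,b\}$. It separates $c$ and $d$, say $k(c)=b$ and $k(d)=a$.

Finally, apply $(\ast)$ to $(a,b)$, with a chain from $c$ to $d$. The value of $k$ passes from $b$ to $a$ at some step $(h_2(a),h_2(b))$. Then $kh_2$ is a liar. ∎

Fix a network. A *box* is a product $X=\prod_iX_i$ of nonempty subsets of $L$ that are closed under $\vee$. Let $F[X]$ be the box whose $i$-th side is the closure of $F_i(X)$ under $\vee$. Let $X\vee Y$ be the box with sides $\{x\vee y\mid x\in X_i,\ y\in Y_i\}$. Define

$$Z^0(X):=L^I,\qquad Z^{\alpha+1}(X):=X\vee F[Z^\alpha(X)],$$

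with intersections at limit ordinals. This sequence decreases. Since $L$ is finite, each side at a limit stage equals the same side at some earlier stage, so all stages are boxes. The eventual value $Z(X)$ is monotone in $X$ and satisfies

$$Z(X)=X\vee F[Z(X)].\tag{3}$$

Call $X$ *grounded* if $F[X]\subseteq X$ and $Z(X)\subseteq X$. The box $L^I$ is grounded, and so is the intersection of a chain of grounded boxes. By Zorn's lemma there is a minimal grounded box $Q$, which we now fix. Write $\top_i$ for the greatest element of $Q_i$. We will show that $Q$ is a single point.

**Lemma 7.** *We have $F[Q]=Q=Z(Q)$. In particular, each element of $Q_i$ is a nonempty finite join of elements $F_i(y)$ with $y\in Q$.*

*Proof.* Put $X=F[Q]\subseteq Q$. Then $F[X]\subseteq X$. Also $Z(X)\subseteq Z(Q)\subseteq Q$, so (3) gives $Z(X)\subseteq X\vee X=X$. By minimality, $X=Q$. Hence $Q=Q\vee F[Q]$, and induction gives $Q\subseteq Z^\alpha(Q)$ for every $\alpha$. ∎

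An *invariant* of arity $n\ge2$ is a family of sets $S_i\subseteq Q_i^n$ with the following properties:

- $S_i$ contains the constant tuples and is closed under coordinatewise $\vee$;
- if $y^1,\dots,y^n\in Q$ and $(y^1_j,\dots,y^n_j)\in S_j$ for all $j$, then $(F_i(y^1),\dots,F_i(y^n))\in S_i$ for all $i$.

It is *full* if $S_i=Q_i^n$ for all $i$. Its *centre* at $i$ is $\{c\in Q_i\mid\{c\}\times Q_i^{n-1}\subseteq S_i\}$.

**Lemma 8.** *An invariant whose centres are all nonempty is full.*

*Proof.* We first generate $Q$ from the top. Put $U_i^0:=\{\top_i\}$ and

$$U_i^{\alpha+1}:=\{d\in Q_i\mid d\ge F_i(y)\text{ for some }y\in U^\alpha\},$$

and take unions of sides at limits. These boxes increase to a box $U$ with $F[U]\subseteq U$. Its sides are upward closed in those of $Q$, so (3) gives $Z(U)\subseteq U\vee Q\subseteq U$. Hence $U=Q$.

The centres of the invariant $S$ form a box $Y\subseteq Q$. For $y\in Y$, we have $(F_i(y),d_2,\dots,d_n)\in S_i$ whenever all $d_k$ lie in $F_i(Q)$. By Lemma 7 and closure under joins, this extends to all $d_k\in Q_i$. Thus $F[Y]\subseteq Y$.

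We know that $Z(Y)\subseteq Q$. We prove by induction on $\alpha$, simultaneously for all $i$, that

$$e\in Z(Y)_i\ \text{ and }\ d_2,\dots,d_n\in U_i^\alpha\quad\text{imply}\quad(e,d_2,\dots,d_n)\in S_i.$$

By (3), we can write $e=c\vee F_i(e^1)\vee\dots\vee F_i(e^m)$ with $c\in Y_i$ and $e^l\in Z(Y)$.

1. At stage $0$, the tuple is the join of $(c,\top_i,\dots,\top_i)$ and $(e,\dots,e)$.
2. At stage $\alpha+1$, choose $y^k\in U^\alpha$ with $d_k\ge F_i(y^k)$. By the induction hypothesis and invariance, each tuple $(F_i(e^l),F_i(y^2),\dots,F_i(y^n))$ is in $S_i$. The join of these tuples with $(c,d_2,\dots,d_n)$ is $(e,d_2,\dots,d_n)$.
3. At a limit, the elements $d_k$ lie in a common earlier stage.

Since $U=Q$, this proves $Z(Y)\subseteq Y$. So $Y$ is grounded, and $Y=Q$. ∎

**Lemma 9.** *Let $S$ be a binary invariant such that every $(Q_i,S_i)$ is connected as an undirected graph. Then $S$ is full.*

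*Proof.* Call an invariant *symmetric* if it is closed under permuting coordinates, and *totally reflexive* if it contains all tuples with a repeated entry. Let $H(n)$ state that all symmetric, totally reflexive invariants of arity greater than $n$ are full. This is trivial for $n\ge|L|$.

For any invariant $R$ of arity $n$ and any $m\ge2$, put

$$R_i^{[m]}:=\{x\in Q_i^m\mid\{c\}\times\{x_1,\dots,x_m\}^{n-1}\subseteq R_i\text{ for some }c\in Q_i\}.$$

This is a symmetric invariant, as one sees by applying $\vee$ and $F$ to the witnesses $c$.

Assume $H(n)$. If $R^{[m]}$ is full and $m\ge n$, then $R^{[m+1]}$ is totally reflexive and hence full. Once $m\ge|L|$, fullness of $R^{[m]}$ says that the centres of $R$ are nonempty. So Lemma 8 yields

$$\text{if }R^{[n]}\text{ is full, then }R\text{ is full.}\tag{4}$$

Suppose further that $n=2$, or that $R$ is symmetric and totally reflexive. The witness $c=x_1$ shows that $R\subseteq R^{[n]}$. After at most $|L|^n$ applications of the operation $R\mapsto R^{[n]}$, we therefore reach a symmetric, totally reflexive invariant $R^*$ with $(R^*)^{[n]}=R^*$. By (4), $R$ is full if $R^*$ is.

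We claim that $R^*$ is full when $n\ge3$. Otherwise take $x\in Q_i^n\setminus R_i^*$ maximal in the coordinatewise order. Suppose that two entries, say $x_1$ and $x_2$, are incomparable, and put $c=x_1\vee x_2$.

- Replacing $x_1$ or $x_2$ by $c$ gives a tuple in $R_i^*$, by maximality.
- Replacing another entry by $c$ gives a join of two tuples with repeated entries, which is also in $R_i^*$.

By symmetry and total reflexivity, $c$ now witnesses $x\in(R^*)_i^{[n]}=R_i^*$, a contradiction. So the entries form a chain, and we may assume $x_1\le x_2\le x_3$. But then

$$x=(x_1,x_1,x_3,\dots)\vee(x_1,x_2,x_2,\dots)\in R_i^*.$$

This proves the claim. Thus $H(n)$ implies $H(n-1)$ for $n\ge3$, and $H(2)$ follows.

Finally, $S^*$ is symmetric and equals $(S^*)^{[2]}$, so it is transitive. It contains the connected invariant $S$ and is therefore full. Hence $S$ is full. ∎

*Proof of Theorem 5.* Suppose that $Q$ is not a single point. In a maximal chain of congruences, choose $\eta\prec\theta$ such that every $Q_i$ lies in a $\theta$-class, but some $Q_i$ lies in no $\eta$-class.

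Write $Z^\alpha$ for $Z^\alpha(Q)$. Fix a case of Lemma 6 that applies, and define an equivalence relation $\approx_i^\alpha$ on $Z_i^\alpha$ as follows.

- *Ordered case*, with quasi-order $\sqsubseteq$. Let $c\approx_i^\alpha d$ iff $c$ and $d$ are joined by an undirected $\sqsubseteq$-path inside $Z_i^\alpha$.
- *Shielded case.* Let $c\approx_i^\alpha d$ iff $p(c)\mathrel\eta p(d)$ for every $p\in T$ that maps $Z_i^\alpha$ into one $\theta$-class.

In both cases, a map $h\in T$ with $h(Z_j^\alpha)\subseteq Z_i^{\alpha+1}$ carries $\approx_j^\alpha$ into $\approx_i^{\alpha+1}$.

We show by induction on $\alpha$ that each $Q_i$ lies in one class of $\approx_i^\alpha$. For $\alpha=0$, this follows from the definition of an ordered or shielded pair. At limits, $Z_i^\alpha$ equals an earlier side.

For the successor step, let $c\in Q_i$ and $y,y'\in Q$. Partition $J_i$ into finitely many groups according to the triple $(Z_j^\alpha,y_j,y'_j)$. Change $y$ into $y'$ on $J_i$, one group at a time. When the group of $j$ is changed, the value of $c\vee F_i$ passes from $h(y_j)$ to $h(y'_j)$, where

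$$h(z)=c\vee f_i(w\vee z)$$

and $w$ is the join of the current coordinates in the other groups. Since $Q\subseteq Z^\alpha$, we have $h(Z_j^\alpha)\subseteq Z_i^{\alpha+1}$. The induction hypothesis therefore gives

$$c\vee F_i(y)\ \approx_i^{\alpha+1}\ c\vee F_i(y').$$

By Lemma 7, we may choose $y$ with $F_i(y)\le c$. So $c\approx_i^{\alpha+1}c\vee F_i(y')$ for all $c\in Q_i$ and $y'\in Q$. As $\top_i$ is a finite join of elements $F_i(y')$, repeated use of this gives $c\approx_i^{\alpha+1}\top_i$. The induction is complete.

For large $\alpha$ we have $Z^\alpha=Q$. In the shielded case, taking $p$ to be the identity shows that every $Q_i$ lies in an $\eta$-class. In the ordered case, the restrictions of $\sqsubseteq$ to the sets $Q_i$ form a connected invariant. By Lemma 9 it is full, so again every $Q_i$ lies in an $\eta$-class. Both conclusions contradict the choice of $\eta$.

Thus $Q=\{y\}$ for some $y$, and $F(y)=y$. ∎

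## 5 Decidability

We return to an announcement $C$. A *domain* is a set $L\subseteq\mathcal P(\Delta)$ that contains $\emptyset$ and all sets $r_t(v)$ with $v$ rigid, and that is closed under $\cup$ and all maps $f_{t,\pi}$. Let $T_L$ be the monoid of maps on $L$ generated by the $f_{t,\pi}$ and the translations by members of $L$. We call $L$ *liar-free* if $T_L$ contains no liar.

**Theorem 10.** *The following are equivalent.*

1. *$C$ is paradox-free.*
2. *$C$ has an outcome in every finite subset model.*
3. *$C$ has a liar-free domain.*

*Proof.* Clearly 1 implies 2.

*3 implies 1.* Let $L$ be a liar-free domain and $\mathcal M$ any model. Each $c_\omega$ belongs to $L$. Form a network indexed by the pairs $(t,\omega)$ with $t$ atomic and $\omega$ normal. The index $(t,\omega)$ carries the map $z\mapsto f_{t,\pi(\omega)}(c_\omega\cup z)$ and has the set of inputs

$$J(\omega)=\{(s,\upsilon)\mid\upsilon\in E(\omega,s)\cap W_0\}.$$

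Theorem 5 gives a fixed point $y$. Then $b_\omega:=c_\omega\cup\bigcup_{j\in J(\omega)}y_j$ solves (2).

*2 implies 3.* We build a model in countably many stages. Start with one normal world having empty evidence sets, and one non-normal world for each rigid assessment. A *finite extension* consists of finitely many new normal worlds, each with a valuation $\pi$ and with finite evidence sets for the terms occurring in $\Delta$. These sets may contain old worlds and worlds of the extension. At each stage, adjoin a separate copy of every finite extension, leaving the old evidence sets unchanged.

In the union, every finite set of worlds lies in a finite submodel closed under evidence. By assumption and Lemma 4, every finite part of (2) is therefore solvable. Each equation involves finitely many unknowns, so compactness gives a solution $b$ of the whole system.

The set $L:=\{b_\omega\mid\omega\in W_0\}$ is a domain:

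- The initial normal world has value $\emptyset$.
- A world whose only evidence is one non-normal world provides $r_t(v)$ for rigid $v$.
- A world whose evidence sets are the unions of those of $\omega$ and $\omega'$ has value $b_\omega\cup b_{\omega'}$.
- To obtain $f_{t,\pi}(b_\omega)$, take a world $\omega'$ with valuation $\pi$ and the evidence sets of $\omega$. Then take a world whose only evidence is $\omega'$, for the term $t$.

We show that every $g\in T_L$ has a fixed point, which excludes liars. This is clear for compositions of translations. Otherwise, note that $hk$ has a fixed point iff $kh$ has one. After rotating a word for $g$, we may thus assume

$$g=g_1\cdots g_m,\qquad g_l(z)=d_l\cup f_{t_l,\pi_l}(z),\qquad d_l\in L.\tag{5}$$

Choose worlds $\upsilon_l$ with $b_{\upsilon_l}=d_l$. Consider the finite extension with worlds $\omega_1,\dots,\omega_m$, where $\omega_{m+1}:=\omega_1$. The world $\omega_l$ has the evidence sets of $\upsilon_l$, with $\omega_{l+1}$ added to the set for $t_l$, and $\pi(\omega_{l+1})=\pi_l$. Then $b_{\omega_l}=g_l(b_{\omega_{l+1}})$, so $g$ fixes $b_{\omega_1}$. ∎

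Liars can be found by the greedy method familiar from synchronizing automata.

**Lemma 11.** *A monoid $T$ of maps on a finite set $L$ contains a liar iff there are $a\ne b$ such that*

1. *some $g\in T$ exchanges $a$ and $b$, and*
2. *for every $z\in L$, some $h_z\in T$ fixes $a$ and $b$ and sends $z$ into $\{a,b\}$.*

*Given the tables of generators of $T$, one can decide this, and find a word for a liar if there is one, in polynomial time.*

*Proof.* If $g$ is a liar, take $h_z=g^2$. Conversely, start with the identity. As long as the image of the current map contains some $z\notin\{a,b\}$, compose with $h_z$. Each step shrinks the image and keeps $a$ and $b$ fixed. At the end, compose with $g$. Both conditions are reachability questions for the action of the generators on $L^2$ and $L^3$. ∎

Theorem 10 and Lemma 11 already give decidability, by guessing a domain. The special form of (1) makes guessing unnecessary. A world that is deleted from the evidence contributes nothing at all, and this leaves at most one way to resolve a liar.

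**Theorem 12.** *Paradox-freeness is decidable in EXPTIME.*

*Proof.* Let $L$ be a domain, and take a word for a liar in $T_L$. The same word defines a map $\hat g$ on all of $\mathcal P(\Delta)$, which has no fixed point in $L$. We claim that it has at most one fixed point altogether.

Define $f^\circ_{t,\pi}$ like $f_{t,\pi}$, but omit the survival condition for $\mathsf u$. Let $g^\circ$ be the map obtained by making this change throughout the word. For every $b$, the set $f_{t,\pi}(b)$ is either $f^\circ_{t,\pi}(b)$ or $\emptyset$. If the evaluation of $\hat g(z)$ passes through $\emptyset$, its result lies in $L$. Hence every fixed point of $\hat g$ is a fixed point of $g^\circ$.

If $z$ and $z'$ have the same members of rank less than $k$, then $f^\circ_{t,\pi}(z)$ and $f^\circ_{t,\pi}(z')$ have the same members of rank at most $k$. Translations preserve such agreement. The word contains some $f_{t,\pi}$, since a composition of translations is not a liar. So two fixed points of $g^\circ$ agree at every rank, which proves the claim.

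The algorithm starts with the least domain $L$ and repeats the following steps.

1. If $L$ is liar-free, accept.
2. Otherwise find a word for a liar and compute $\hat g$. If $\hat g$ has no fixed point, reject.
3. Otherwise replace $L$ by the least domain containing $L$ and the fixed point of $\hat g$.

Throughout, $L$ is contained in every liar-free domain $L'$. Indeed, if $L\subseteq L'$, then $\hat g$ restricts to a member of $T_{L'}$, and so it has a fixed point in $L'$ by Theorem 5. Both answers are therefore correct by Theorem 10.

Each round enlarges $L$. There are $2^{O(|C|)}$ subsets of $\Delta$, generators and assessments, so the running time is $2^{O(|C|)}$ by Lemma 11. ∎

For update-free announcements, non-normal worlds lead to a more concrete criterion. A *cycle model* is a finite subset model with normal worlds $\omega_1,\dots,\omega_m$ in which the only normal world in the evidence sets of $\omega_l$ is $\omega_{l+1}$, with indices taken modulo $m$.

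**Theorem 13.** *An update-free announcement is paradox-free iff it has an outcome in every cycle model. For update-free announcements, paradox-freeness is in PSPACE.*

*Proof.* All sequences occurring in $\Gamma$ are empty, so every assessment is rigid. Let $(\epsilon,t:B)\in\Delta$, and let $v$ be false at $(\epsilon,B)$ only. Since $B\ne C$, we have $r_t(v)=\{(\epsilon,t:B)\}$. Hence every subset of $\Delta$ can be supplied by finitely many non-normal worlds, and $\mathcal P(\Delta)$ is the only domain.

If $C$ is not paradox-free, this domain has a liar. Rotating a word for it gives a map of the form (5) without fixed points. Build the cycle from the proof of Theorem 10, using non-normal worlds to supply the sets $d_l$. In this cycle model, (2) has no solution. The converse is trivial.

Finally, members of $\mathcal P(\Delta)$ and generators have descriptions of polynomial size, and generators can be evaluated in polynomial time. By Savitch's theorem, the conditions of Lemma 11 can be checked in polynomial space. ∎

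## 6 Kripke Models

Let $A$ be a formula of multimodal $\mathsf K$ in which $p$ is *modalized*, that is, occurs only within the scope of modalities. The equation $p\leftrightarrow A$ is *solvable* in a Kripke model if some interpretation of $p$ makes it true at every world, with the other atoms keeping their interpretation.

Such an equation can inspect the worlds where $p$ fails, whereas an expansion deletes them from the evidence. This allows it to force a choice between solutions, which is the source of the following lower bound.

**Theorem 14.** *Let $p$ be modalized in $A$. Then $p\leftrightarrow A$ is solvable in every Kripke model iff it is solvable in every finite Kripke model. Deciding this property is NEXPTIME-complete, and four modalities suffice for hardness.*

*Proof.* Let $\Delta$ be the set of subformulas $\Box_kB$ of $A$. Take $b\subseteq\Delta$ and a valuation $\pi$ of the atoms of $A$ other than $p$. Declare the members of $b$ false and the other members of $\Delta$ true. Since $p$ is modalized, this determines a value of $A$. Give that value to $p$, so that all subformulas receive a value. Put

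$$f_{k,\pi}(b):=\{\Box_kB\in\Delta\mid B\text{ is false under this evaluation}\}.$$

Now $p\leftrightarrow A$ is solvable in a model iff (2) is, with accessibility relations in place of evidence sets and with $c_\omega=\emptyset$. In one direction, let $b_\omega$ be the set of members of $\Delta$ that are false at $\omega$. In the other, give $p$ the value determined by $(\pi(\omega),b_\omega)$ and use induction on subformulas.

Define domains as before, omitting the sets $r_t(v)$. The proof of Theorem 10 uses only the form of (2), so it applies with the non-normal worlds left out. This proves the first assertion. Guessing a domain and applying Lemma 11 gives membership in NEXPTIME.

For hardness, we reduce from Succinct 3SAT, which is NEXPTIME-complete [16, Chapter 20]. An instance is a circuit describing a set of clauses in variables $x_\ell$, where $\ell\in\{0,1\}^n$. On input $j$, it outputs indices $\ell_1,\ell_2,\ell_3$ and bits $e_1,e_2,e_3$. The $j$-th clause is false exactly when $x_{\ell_k}=e_k$ for all three $k$. The question is whether the clauses are simultaneously satisfiable.

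We use modalities $\Box_0,\dots,\Box_3$ and an atom $K$. Worlds satisfying $K$ are *clause worlds*, and the others are *variable worlds*. Atoms $P_1,\dots,P_n$ give each variable world an index. There is also an atom for each gate of the circuit, and a propositional formula $G$ says that these atoms describe a correct computation. Put

$$\begin{aligned}
S&:=\neg K\land\Box_0\neg K\land\bigwedge_{r\le n}\big((P_r\to\Box_0P_r)\land(\neg P_r\to\Box_0\neg P_r)\big),\\
\mathsf nB&:=\neg(S\land\Diamond_0B),\\
D_1&:=p\land\neg\mathsf np,\qquad D_0:=\neg p\land\mathsf np.
\end{aligned}$$

For $k=1,2,3$, let $H_k$ say that all $k$-successors are variable worlds of index $\ell_k$, and that some $k$-successor satisfies $D_{e_k}$. Here $\ell_k$ and $e_k$ are read from the output gates at the current world. Comparing bits as in $S$ gives a formula of polynomial size. Let

$$A:=(\neg K\land\mathsf n\mathsf np)\ \lor\ (K\land G\land H_1\land H_2\land H_3\land\neg\Diamond_0p).$$

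The atom $p$ is modalized in $A$.

Suppose that an assignment $x$ satisfies the clauses, and take any Kripke model. Let $W_\ell$ be its set of variable worlds of index $\ell$. Because of $S$, the operator $\mathsf n$ induces an antitone map on the subsets of $W_\ell$. As in the alternating fixed point construction [19], its square has a least fixed point $X_\ell^0$ and a greatest fixed point $X_\ell^1$. On the fixed points of its square, $\mathsf n$ is an order-reversing involution, so it exchanges these two.

Interpret $p$ on $W_\ell$ as $X_\ell^{x_\ell}$, and make it false at clause worlds. The equation holds at all variable worlds. Since $X_\ell^0\subseteq X_\ell^1$, the formula $D_e$ can hold in $W_\ell$ only if $e=x_\ell$. A clause world satisfying $G\land H_1\land H_2\land H_3$ would thus exhibit a false clause. So $A$ is false at all clause worlds, and the equation holds there too.

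Conversely, consider the model with one variable world for each index and one correctly labelled clause world for each input $j$. Every world is its own only $0$-successor. For $k=1,2,3$, the only $k$-successor of a clause world is the variable world of index $\ell_k$.

Given a solution in this model, let $x_\ell$ be the value of $p$ at the variable world of index $\ell$. There $\mathsf np$ is equivalent to $\neg p$, so $D_{x_\ell}$ holds. If $x$ falsified a clause, the equation at its world would reduce to $p\leftrightarrow\neg p$. Hence $x$ satisfies all clauses. ∎

## 7 Conclusion

The update equation of Lehmann and Studer gives a semantics to self-referential announcements. With the empty constant specification, one can decide which of them can always be carried out. An announcement may fail on an infinite model in the manner of Yablo's paradox, but then it also fails on some finite model.

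We have not shown that the bounds in Theorems 12 and 13 are optimal. It also remains open whether the results extend to infinite constant specifications, or to classes of models with conditions such as transitivity. Finally, our outcomes are obtained with Zorn's lemma. It would be interesting to know whether every paradox-free announcement has an outcome that is uniformly definable by least and greatest fixed points, as in Example 3.
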